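\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwGlobal}{Global Parameter}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\HH{\mathcal{H}}
\newcommand\X{\mathcal{X}}
\newcommand\ld{\mathrm{Ldim}}
\newcommand\lap{\mathrm{Lap}}

\title{A Short Proof of Private Online Learnability\\ against an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learners whose whole sequence of hypotheses must be differentially private. \citet{LWY25} proved that a class of Littlestone dimension $d$ can be learned in this model with $2^{2^{O(d)}}(\log T+\log(1/\delta))/\varepsilon$ expected mistakes in $T$ rounds, against any adaptive adversary whose examples are realizable. We give a short and elementary proof of their theorem, with $(d+1)^{O(d)}$ in place of the double exponential. Our learner works through $d+1$ classes of iterated majority votes. Once every hypothesis in one class has been refuted, only a few candidates survive in the next, and these can be listed privately and tried in turn. Apart from one tail bound on the privacy noise, the mistake analysis is deterministic. As a by-product, we obtain regret $\tilde O(d^2\sqrt T/\varepsilon)$ in the agnostic setting.
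\end{abstract}

\section{Introduction}

A model that is repeatedly updated on personal data can leak information with every update. Differential privacy (DP)~\citep{DMNS06} limits this leakage by requiring that no single example have much effect on the distribution of what is published.

In the PAC model, the classes that can be learned under approximate DP are those of finite Littlestone dimension~\citep{ALMM19,BLM20}. \citet{GL21} showed that these classes can also be learned privately online. On realizable streams of length $T$, they obtained $O_d(\log T)$ mistakes when the stream is fixed in advance, and $\tilde O_d(\sqrt T)$ mistakes when it may react to the learner. The main theorem of \citet[Theorem~1.1]{LWY25} gives $O_d(\log T)$ in the second case too.

Both works use randomness to make many runs of a non-private learner agree. An adaptive adversary learns about that randomness, and most of the proof of Li, Wang and Ye is spent controlling the consequences. We show that randomness is not needed for this purpose at all.

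\subsection{Our Contributions}

Our main contribution is a new proof of the following statement.

\begin{theorem}\label{thm:main}
Every class $\HH$ of Littlestone dimension $d$ has an $(\varepsilon,\delta)$-differentially private online learner that makes at most
\[
(d+1)^{O(d)}\cdot\frac{\log T+\log(1/\delta)}{\varepsilon}
\]
mistakes in expectation against every adaptive adversary in the realizable setting.
\end{theorem}

Since $(d+1)^{O(d)}\le 2^{2^{O(d)}}$, this contains Theorem~1.1 of \citet{LWY25}. The notion of privacy is the same and covers adaptively chosen inputs. The proof consists of the four short lemmas of Appendix~\ref{app:realizable}. The only results it takes on trust are the privacy of the Laplace mechanism and basic composition.

The first of these lemmas has a further consequence, which is not used for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:agnostic}
Every class $\HH$ of Littlestone dimension $d$ has an $(\varepsilon,\delta)$-differentially private online learner with expected regret $\tilde O(d^2\sqrt T/\varepsilon)$ against every adaptive adversary in the agnostic setting.
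\end{theorem}

This implies the bound $\tilde O(d\sqrt T/\varepsilon)+\tilde O_d(T^{1/3}/\varepsilon^{2/3})$ in the second theorem of \citet{LWY25}: either $d\le\log_2T$, or the regret is at most $T\le 2^d$. That second theorem also has a sharper rate for oblivious adversaries, which we do not reprove.

\subsection{Related Work}

Our combinatorial lemma is closest to the work of \citet{MY26} on private PAC learning. They define a rank on predictors through the dimensions of version spaces. They show that nearly unanimous majorities raise the rank, that predictors of high rank form a class of small dimension, and that every large family has a nearly unanimous subfamily. Lemma~\ref{lem:levels} is a variant of these three facts. We define the levels directly by taking majorities, and we do not need their rank, witness sets or maps between neighboring candidate sets. Nearly unanimous families are the \emph{good sets} of \citet{MS14}, and iterating their majorities was studied by \citet{MMM25}. A related descent in dimension appears in work on list replicability; see the account in \citet[Section~25.3]{Zha26}. What we add is the observation that an online learner can exhaust the levels one after another, whatever the adversary does.

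In the online model, \citet{Lyu26} proved a mistake bound polynomial in $d$ against oblivious adversaries, using random splits of the data and the irreducibility technique of \citet{GGKM21}. That learner also eliminates candidates in $d+1$ stages, and Lyu suggests that an adaptation should give a $2^{O(d)}$ dependence against adaptive adversaries. \citet{San26} builds on Lyu's method to produce short private sequences of candidates for prediction on oblivious streams.

Our privacy tools are familiar. Trying the members of a finite list in turn under the sparse vector technique appears in \citet[Theorem~D.4]{LWY24}. Our listing step is a thresholded noisy histogram~\citep{KKMN09}, with scores measured from the $(K+1)$-st best item as in \citet{DR19}.

\section{Preliminaries}

Throughout, $T\ge2$, $0<\varepsilon\le1$ and $0<\delta,\beta<1$. (\citet{LWY25} also take $\varepsilon$ to be at most a small constant.) The notation $\tilde O$ hides powers of $\log(dT/\varepsilon\delta)$.

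\subsection{Online Learning}

A \emph{hypothesis} is any function $\X\to\{0,1\}$, and $\HH$ is a known nonempty class of hypotheses. For a sequence $S$ of labeled examples, $\ell_S(f)$ is the number of its entries that $f$ mislabels.

In round $t\in[T]$ the learner publishes a hypothesis $h_t$, not necessarily in $\HH$, and then receives an example $(x_t,y_t)$. It makes a \emph{mistake} if $h_t(x_t)\ne y_t$. An \emph{adaptive} adversary chooses this example knowing $h_1,\dots,h_{t-1}$. The \emph{regret} is the number of mistakes minus $\min_{h\in\HH}\ell_S(h)$, where $S$ is the whole stream. The \emph{realizable} setting promises that this minimum is zero, with no commitment to a minimizer in advance. The \emph{agnostic} setting promises nothing.

\begin{definition}[Littlestone Dimension~\citep{Lit88}]
Consider a complete binary tree of depth $k$ in which each internal node carries a point of $\X$ and its two outgoing edges carry the labels $0$ and $1$. Each branch is then a sequence of $k$ examples. A class $V$ \emph{shatters} the tree if each branch is consistent with a member of $V$. The largest depth of a shattered tree is $\ld(V)$, with $\ld(\emptyset)=-1$.
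\end{definition}

A class has dimension $0$ exactly when it has one member, and then there is nothing to learn. We therefore assume $d=\ld(\HH)\ge1$. Write $V_{x,y}=\{f\in V:f(x)=y\}$.

\begin{fact}\label{fact:split}
If $0\le\ld(V)<\infty$, then every point $x$ has a label $y$ with $\ld(V_{x,y})<\ld(V)$.
\end{fact}

Otherwise, joining trees shattered by $V_{x,0}$ and $V_{x,1}$ under the root $x$ would give a shattered tree of depth $\ld(V)+1$.

\subsection{Differential Privacy}

Random variables $Y,Y'$ are \emph{$(\varepsilon,\delta)$-close} if $\Pr[Y\in O]\le e^\varepsilon\Pr[Y'\in O]+\delta$ for all events $O$, and likewise with $Y$ and $Y'$ exchanged. Two sequences of equal length are \emph{neighbors} if at most one entry differs.

\begin{definition}[Privacy with Adaptive Inputs~\citep{JRSS23}]
Let an adversary interact with the learner, supplying arbitrary examples. In one round of its choice it supplies two examples $z^{(0)},z^{(1)}$, and the learner receives $z^{(b)}$ for a hidden bit $b$. The adversary's view consists of its own coins and $(h_1,\dots,h_T)$. The learner is \emph{$(\varepsilon,\delta)$-differentially private} if, for every adversary, the views under $b=0$ and $b=1$ are $(\varepsilon,\delta)$-close.
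\end{definition}

A variable $Z\sim\lap(\sigma)$ has density $e^{-|z|/\sigma}/2\sigma$, so $\Pr[|Z|\ge\sigma a]=e^{-a}$ for $a\ge0$. The following tools are standard; see \citet{DR14}.

\begin{lemma}[Laplace Mechanism]\label{lem:laplace}
Adding independent $\lap(\sigma)$ noise to each coordinate of two vectors at $\ell_1$-distance at most $\Delta$ makes them $(\Delta/\sigma,0)$-close.
\end{lemma}

\begin{lemma}[Composition]\label{lem:composition}
Suppose two processes each generate $k$ outcomes in order, and that after any common history their next outcomes are $(\varepsilon_0,\delta_0)$-close. Then the two sequences of outcomes are
\begin{itemize}
\item[(a)] $(k\varepsilon_0,k\delta_0)$-close, and
\item[(b)] $\big(\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1),\ k\delta_0+\delta'\big)$-close for every $\delta'\in(0,1)$.
\end{itemize}
\end{lemma}

Part (b) is needed only in the agnostic setting.

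\begin{lemma}[$\mathsf{AboveThreshold}$~\citep{DNRRV09}]\label{lem:threshold}
Fix reals $\tau,c_1,\dots,c_k$ and draw $Z,Z_1,\dots,Z_k$ independently from $\lap(\sigma)$. Let $J$ be the first $j$ with $c_j+Z_j\ge\tau+Z$, or $\infty$ if there is none. Define $J'$ in the same way from numbers $c_j'$ with $|c_j-c_j'|\le1$. Then $J$ and $J'$ are $(3/\sigma,0)$-close.
\end{lemma}

\begin{proof}
Given noise values for which $J=j$, add $1$ to $Z$ and, if $j<\infty$, add $2$ to $Z_j$. The new values give $J'=j$, and this translation changes the density by a factor of at most $e^{3/\sigma}$. The other direction is symmetric.
\end{proof}

\section{Realizable Online Learning}\label{sec:realizable}

This section describes the learner behind Theorem~\ref{thm:main}. For comparison, we first recall how \citet{LWY25} proceed.

Their learner maintains a forest of runs of the Standard Optimal Algorithm. It sends each example to a random run, merges disagreeing runs by guessing a label, and shuffles the survivors at each layer. The analysis must show that many runs survive for every target that the adversary could still choose. It combines a coupon collector bound, Hoeffding's inequality, McDiarmid's inequality for permutations and a union bound through Sauer's lemma. The surviving fraction is squared at each layer, which causes the double exponential.

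We replace the forest and its analysis by two ideas.

\textbf{Levels of majorities.} Fix an integer $n\ge d+1$. In this section, $n=d+1$.

\begin{definition}\label{def:levels}
A hypothesis $f$ is a \emph{center} of a finite set $G$ of hypotheses if $|G|\ge2$ and, at every point of $\X$, fewer than $|G|/n$ members of $G$ disagree with $f$. Put $\HH_0=\HH$, and let $\HH_{r+1}$ be the set of all centers of finite subsets of $\HH_r$.
\end{definition}

The levels $\HH_r$ do not depend on the data. Lemma~\ref{lem:levels} shows that $\HH_{d+1}$ is empty. It also shows that if more than $n^d$ members of $\HH_r$ make few errors on a sequence, then so does some member of $\HH_{r+1}$.

\textbf{Elimination from the top.} Suppose every member of $\HH_{r+1}$ has made many errors, as is vacuously true for $r=d$. Then at most $n^d$ members of $\HH_r$ have made few. So short a list can be released privately. We play each listed hypothesis until it too has made many errors, and we are then in the same position one level lower. On a realizable stream, level $0$ cannot be exhausted.

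For example, let $\HH$ consist of the indicators of single points of an infinite domain. Then $\HH_1$ contains only the zero function. The learner plays it until many positive examples have arrived, and by then only one member of $\HH$ has few errors.

The parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
K=(d+1)^d,\qquad N=(d+1)(K+1),\qquad \sigma=\frac{2KN}{\varepsilon},\\
\Lambda=\ln\frac{4KNT}{\beta\delta},\qquad m=4+\lceil2\sigma\Lambda\rceil,\qquad m_r=4^rm.
\end{gathered}
\end{equation}
Algorithm~\ref{alg:list} produces the list. Its cutoff $\theta$ exists because $0$ always qualifies. The cutoff keeps the list short on every input, so privacy does not depend on realizability or on the success of earlier stages.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{$\mathsf{Shortlist}$}\label{alg:list}
\KwGlobal{the levels $\HH_r$ and the parameters in \eqref{eq:parameters}}
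\KwInput{level $r$, sequence of examples $S$}
Let $\theta$ be the largest integer in $[0,2m_r]$ for which $C=\{f\in\HH_r:\ell_S(f)<\theta\}$ has at most $K$ members.\;
Draw $Z_f\sim\lap(\sigma)$ independently for each $f\in C$.\;
Return $L=\{f\in C:\theta-\ell_S(f)+Z_f>m/2\}$.\;
\end{algorithm}

Algorithm~\ref{alg:learner} is the learner. It halts as soon as round $T$ ends. We call an iteration of its outer loop a \emph{stage}, and the processing of one listed hypothesis a \emph{turn}.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{Learning by elimination}\label{alg:learner}
\KwGlobal{the parameters in \eqref{eq:parameters}, a fixed linear order on hypotheses}
\For{$r=d,d-1,\dots,0$}{
  $L\gets\mathsf{Shortlist}(r,S)$, where $S$ consists of all examples received so far.\;
  \ForEach{$f\in L$, in order}{
    Set $c\gets0$ and draw $Z\sim\lap(\sigma)$.\;
    \Repeat{$c+Z'\ge2m_r+Z$}{
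      Publish $f$ and receive the next example $(x,y)$.\;
      Add $1$ to $c$ if $f(x)\ne y$.\;
      Draw a fresh $Z'\sim\lap(\sigma)$.\;
    }
  }
}
Publish the zero function in any remaining rounds.\;
\end{algorithm}

The guarantee below is proved in Appendix~\ref{app:realizable}. It gives Theorem~\ref{thm:main} with $\beta=1/T$, since the failure event then contributes at most one expected mistake.

\begin{theorem}\label{thm:realizable}
Algorithm~\ref{alg:learner} is $(\varepsilon,\delta)$-differentially private. Against any adaptive adversary in the realizable setting, with probability at least $1-\beta$ its number of mistakes is at most
\[
4^{d+1}Km\le(d+1)^{O(d)}\cdot\frac{\log T+\log(1/\beta)+\log(1/\delta)}{\varepsilon}.
\]
\end{theorem}

The proof applies unchanged if the adversary also sees $h_t$ before choosing $(x_t,y_t)$.

\section{Agnostic Online Learning}\label{sec:agnostic}

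Without realizability, elimination is no longer appropriate, but the levels still keep the number of competitive hypotheses finite. We run exponential weights on these hypotheses and obtain privacy by composition, as in \citet[Chapter~11]{DR14}. Higher levels receive a bonus, a device from the structural exponential mechanism of \citet{MY26}.

Build the levels with $n=T+d$, and set
\[
M=(d+1)n^d,\qquad \eta=\frac{\varepsilon}{9\sqrt{T\ln(2/\delta)}},\qquad \gamma=\frac{\eta\delta}{2T},\qquad \lambda=2+\frac{\ln(M/\gamma)}{\eta}.
\]
Give each pair $u=(r,f)$ with $f\in\HH_r$ the score $q_S(u)=\ell_S(f)-\lambda r$. Let $q_S^\star$ be the least score and let $A_S=\{u:q_S(u)<q_S^\star+\lambda\}$. In each round, with $S$ the past examples, the learner draws $(r,f)\in A_S$ with probability proportional to $e^{-\eta q_S(r,f)}$ and publishes $f$.

\begin{theorem}\label{thm:agnostic2}
This learner is well defined and $(\varepsilon,\delta)$-differentially private. Its expected regret against any adaptive adversary is at most $(d+1)\lambda+\eta T+1$.
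\end{theorem}

The proof is in Appendix~\ref{app:agnostic}. Theorem~\ref{thm:agnostic} follows because $\lambda=\tilde O(d\sqrt T/\varepsilon)$.

\section{Discussion and Future Work}

Adaptivity costs nothing in our mistake analysis because Lemma~\ref{lem:levels} holds for every sequence of examples. The method leaves two questions unanswered.

\textbf{Dependence on $d$.} Algorithm~\ref{alg:learner} publishes and tries whole lists, so it pays for their length. Can the polynomial bound of \citet{Lyu26} be attained against adaptive adversaries, with the dependence on $T$ still logarithmic?

\textbf{Properness.} Centers need not belong to $\HH$, so our learners are improper. They do not settle the questions of \citet{LWY25} about proper learners.

\appendix

\section{Proof of Theorem~\ref{thm:realizable}}\label{app:realizable}

We begin with the combinatorial lemma. It is the only place where the Littlestone dimension is used.

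\begin{lemma}\label{lem:levels}
For any integer $n\ge d+1$, the levels of Definition~\ref{def:levels} have the following properties.
\begin{itemize}
\item[(i)] $\ld(\HH_r)\le d-r$ for $0\le r\le d+1$. In particular, $\HH_{d+1}=\emptyset$.
\item[(ii)] Let $S$ be any sequence of examples. If more than $n^d$ members $g$ of $\HH_r$ have $\ell_S(g)\le a$, then some $f\in\HH_{r+1}$ has $\ell_S(f)\le2a$. If $|S|<n$, then even $\ell_S(f)\le a$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ be a center of $G$. As $|G|\ge2$, some member of $G$ disagrees with $f$ somewhere, so $|G|/n>1$. Given at most $n-1$ points, at least $|G|-(n-1)|G|/n=|G|/n$ members agree with $f$ on all of them. Thus
\begin{equation}\label{eq:two}
\text{on any set of at most $n-1$ points, two distinct members of $G$ agree with $f$.}
\end{equation}

(i) The case $r=0$ is given. Assume the bound for some $r\le d$, and suppose that $\HH_{r+1}$ shatters a tree of depth $d-r\le n-1$. By \eqref{eq:two}, each branch is consistent with two distinct members of $\HH_r$. Extend each branch by a point on which its two members differ. Then $\HH_r$ shatters a tree of depth $d-r+1$, a contradiction.

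(ii) Take $n^d+1$ of the given hypotheses. Among their nonempty subsets $G$ satisfying $|G|>n^{\ld(G)}$, choose a minimal one. There is such a subset because the whole set qualifies, by (i). A singleton does not qualify, so $|G|\ge2$.

Put $k=\ld(G)$. For each $x$, Fact~\ref{fact:split} gives a label $y$ with $\ld(G_{x,y})\le k-1$. The set $G_{x,y}$ is then a proper subset of $G$, so by minimality
\[
|G_{x,y}|\le n^{k-1}<|G|/n.
\]
Setting $f(x)=1-y$ therefore defines a center $f\in\HH_{r+1}$ of $G$.

Since $n\ge2$, an example mislabeled by $f$ is mislabeled by more than half of $G$. Hence $\ell_S(f)\,|G|/2\le\sum_{g\in G}\ell_S(g)\le a|G|$. If $|S|<n$, then \eqref{eq:two} gives $\ell_S(f)=\ell_S(g)\le a$ for some $g\in G$.
\end{proof}

We turn to privacy, first for one list and then for the whole interaction.

\begin{lemma}\label{lem:list}
For every level $r$, the outputs $L,L'$ of $\mathsf{Shortlist}$ on neighbors $S,S'$ are $(\varepsilon/N,\delta/N)$-close.
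\end{lemma}

\begin{proof}
Primes refer to the run on $S'$. Error counts on $S$ and $S'$ differ by at most $1$, so $\{f\in\HH_r:\ell_{S'}(f)<\theta-1\}\subseteq C$. This gives $\theta'\ge\theta-1$, and by symmetry $|\theta-\theta'|\le1$. The \emph{margin} $\theta-\ell_S(f)$ of any $f$ therefore changes by at most $2$ between the runs.

Let $D=C\cap C'$. The two vectors of margins indexed by $D$ are at $\ell_1$-distance at most $2K$. By Lemma~\ref{lem:laplace}, $L\cap D$ and $L'\cap D$ are $(\varepsilon/N,0)$-close.

A hypothesis $f\in C\setminus D$ has margin at most $0$ on $S'$, and so at most $2$ on $S$. It enters $L$ only if $Z_f>m/2-2\ge\sigma\Lambda$. Thus $\Pr[L\ne L\cap D]\le p$, where $p=Ke^{-\Lambda}\le\delta/(4N)$. The same holds for $L'$. For every event $O$,
\[
\Pr[L\in O]\le\Pr[L\cap D\in O]+p\le e^{\varepsilon/N}\Pr[L'\cap D\in O]+p\le e^{\varepsilon/N}\Pr[L'\in O]+4p,
\]
using $1+e^{\varepsilon/N}\le4$. The other direction is symmetric.
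\end{proof}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:learner} is $(\varepsilon,\delta)$-differentially private with adaptive inputs.
\end{lemma}

\begin{proof}
By averaging, we may fix the adversary's coins. Everything it supplies is then a function of the hypotheses it has been shown, and this function does not depend on $b$.

An execution consists of at most $N$ consecutive steps: at most $d+1$ calls to $\mathsf{Shortlist}$, each followed by at most $K$ turns. The outcome of a call is its list. The outcome of a turn is the round in which its test succeeds, or $\infty$ if time runs out first. Pad the sequence to length $N$ with dummy outcomes. The outcomes determine $h_1,\dots,h_T$. By Lemma~\ref{lem:composition}(a), it suffices to show that after any common history the next outcomes under $b=0$ and $b=1$ are $(\varepsilon/N,\delta/N)$-close.

The history determines which step comes next. It also fixes both versions of the past data, and they are neighbors. If the next step is a call, Lemma~\ref{lem:list} applies.

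Suppose it is the turn of $f$. For $b=0,1$, consider the examples the learner would receive if it published $f$ in every remaining round. These two sequences are fixed neighbors, and the turn reads a prefix of the $b$-th one. The running counts of errors of $f$ on them differ by at most $1$. Lemma~\ref{lem:threshold} therefore applies, and $3/\sigma\le\varepsilon/N$ because $K\ge2$.
\end{proof}

It remains to count mistakes. The next lemma and Lemma~\ref{lem:privacy} together prove Theorem~\ref{thm:realizable}.

\begin{lemma}\label{lem:utility}
Against any adaptive adversary in the realizable setting, Algorithm~\ref{alg:learner} makes at most $4^{d+1}Km$ mistakes with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
The learner uses at most $2N+T$ Laplace variables, which we may draw in advance. With probability at least $1-(2N+T)e^{-\Lambda}\ge1-\beta$, all of them have absolute value less than $m/2$. Fix any execution in which this happens. The rest of the argument is deterministic.

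In a turn at stage $r$ we have $|Z-Z'|<m\le m_r$. The test can thus succeed only when $c>m_r$, and it must succeed if $c$ reaches $3m_r$. So every such turn has at most $3m_r$ mistakes, and a completed one has more than $m_r$.

We prove the following claim by downward induction on $r$:
\begin{quote}
If stage $r$ is completed, then every member of $\HH_r$ mislabels more than $m_r$ of the examples received by then.
\end{quote}
Let $S$ be the data at the start of stage $r$. Every $f\in\HH_{r+1}$ has $\ell_S(f)>m_{r+1}=4m_r$. This holds by induction if $r<d$, and because $\HH_{d+1}=\emptyset$ if $r=d$. By Lemma~\ref{lem:levels}(ii), at most $K$ members $g$ of $\HH_r$ have $\ell_S(g)\le2m_r$. Hence $\mathsf{Shortlist}$ chooses $\theta=2m_r$.

Now take $g\in\HH_r$. If $\ell_S(g)>m_r$, there is nothing to prove. Otherwise $g\in C$ and $\theta-\ell_S(g)+Z_g>m_r-m/2\ge m/2$. So $g$ is listed, and it makes more than $m_r$ mistakes in its own turn. This proves the claim.

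By realizability, some member of $\HH_0=\HH$ mislabels nothing, so stage $0$ is never completed. Every round therefore belongs to a turn. Each stage has at most $K$ turns, and the number of mistakes is at most
\[
\sum_{r=0}^d K\cdot3m_r<4^{d+1}Km.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic2}}\label{app:agnostic}

All sequences here have length at most $T<n$. The scores on $S$ take finitely many values, so $q_S^\star$ is attained.

We first check that $|A_S|\le M$. Otherwise $A_S$ contains $n^d+1$ pairs from one level $r$. Let $a$ be their largest error count, so that $a-\lambda r<q_S^\star+\lambda$. Lemma~\ref{lem:levels}(ii) gives a pair at level $r+1$ with score at most $a-\lambda(r+1)<q_S^\star$, which is impossible.

Write $w_S(u)=e^{-\eta q_S(u)}$ and $W_S=\sum_{u\in A_S}w_S(u)$, and let $P_S$ be the learner's distribution on $A_S$. Suppose that $|q_S-q_{S'}|\le1$ everywhere. Each $u\in A_S\setminus A_{S'}$ then has $q_S(u)\ge q_S^\star+\lambda-2$. Consequently,
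\begin{equation}\label{eq:boundary}
P_S(A_S\setminus A_{S'})\le Me^{-\eta(\lambda-2)}=\gamma,
\qquad\text{and so}\qquad
W_S\le e^{2\gamma}\sum_{u\in A_{S'}}w_S(u),
\end{equation}
where we used $1/(1-\gamma)\le e^{2\gamma}$.

\textbf{Privacy.} Let $S,S'$ be neighbors. Exchanging their roles in \eqref{eq:boundary} gives $W_{S'}\le e^{2\gamma+\eta}W_S\le e^{2\eta}W_S$. Hence $P_S(u)\le e^{3\eta}P_{S'}(u)$ on $A_S\cap A_{S'}$, and the remaining mass of $P_S$ is at most $\gamma$. By symmetry, draws from $P_S$ and $P_{S'}$ are $(3\eta,\gamma)$-close.

Once the adversary's coins and the earlier draws are fixed, the two versions of the past data are fixed neighbors. Apply Lemma~\ref{lem:composition}(b) to the $T$ draws, with $\delta'=\delta/2$. Since $e^{3\eta}-1\le6\eta$, the resulting parameters are at most
\[
3\eta\sqrt{2T\ln(2/\delta)}+18T\eta^2\le\Big(\frac{\sqrt2}{3}+\frac{2}{9\ln2}\Big)\varepsilon\le\varepsilon
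\qquad\text{and}\qquad T\gamma+\delta/2\le\delta.
\]

\textbf{Regret.} Let $S_t$ be the first $t$ examples, and put $W_t=W_{S_t}$ and $L^\star=\min_{h\in\HH}\ell_{S_T}(h)$. Let $p_t$ be the $P_{S_{t-1}}$-mass of the pairs $(r,f)$ with $f(x_t)\ne y_t$. The adversary does not see the current draw, so the expected number of mistakes is $\mathbb E\sum_tp_t$. By \eqref{eq:boundary} with $S=S_t$ and $S'=S_{t-1}$,
\[
W_t\le e^{2\gamma}W_{t-1}\big(1-(1-e^{-\eta})p_t\big)\le W_{t-1}\exp(2\gamma-\eta p_t+\eta^2).
\]
Also $W_0\le Me^{\eta\lambda d}$, and $W_T\ge e^{-\eta L^\star}$ because $q_{S_T}^\star\le L^\star$. Multiplying over $t$ and taking logarithms shows that, in every execution,
\[
\sum_{t=1}^Tp_t-L^\star\le\lambda d+\frac{\ln M}{\eta}+\eta T+\frac{2\gamma T}{\eta}\le(d+1)\lambda+\eta T+1.
\]
Taking expectations completes the proof. \qed

\end{document}
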